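# Quantum capacity and the sample complexity of multiple quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quantum states can be distinguished at the optimal sample complexity, up to a constant factor, by measuring one copy at a time. For $M$ states, the general sample-efficient tests act on many copies jointly. In this paper, we show that the resource these tests need is the quantum capacity of the memory. We allow a tester noiseless processing, unlimited classical memory, and a quantum memory of any size that passes through a noisy channel between consecutive copies. We construct explicit ensembles of $M$ states on $O(m)$ qubits with sample complexity $\Theta(\log^2M)$. We prove that identifying the state takes $M^{\Omega(1)}$ copies unless the storage channel has coherent information $\Omega(m\log M)$. No strong converse property is assumed. For a memory built from cells of quantum capacity $Q$, it follows that $\Theta(m\log M/Q)$ cells are necessary and sufficient. A noise model therefore permits sample-optimal testing of all ensembles if and only if its quantum capacity is positive. For noiseless memory, we also obtain ensembles of sample complexity $\Theta(\log M)$ for which a tester needs either room for a constant fraction of those copies or exponentially more of them.

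## I. Introduction

How much data is needed to choose among competing explanations depends on what can be done with the data. This matters especially for quantum data, which cannot be copied and which decay while they are stored.

Cheng, Datta, Liu, Nuradha, Salzmann, and Wilde [1] studied the number of copies needed to identify one of $M$ known quantum states. They pointed out that a collective measurement probably calls for a fault-tolerant quantum computer. They also showed that no such device is needed for symmetric tests with $M=2$, because the single-copy Fuchs–Caves measurement [2] is optimal up to a constant factor. For general $M$, their upper bound grows as $\log M$ and uses the collective pretty-good measurement, following [3]. Later refinements [4] also allow unrestricted measurements. This leaves open whether sample-efficient multiple hypothesis testing really requires a memory in which errors can be corrected.

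On the one hand, much is known about limits on the *size* of a quantum memory. There are lower bounds for measurements on a bounded number of copies [5, 6], and for a small register kept throughout the protocol [7, 8]. An exponential hierarchy in the number of qubits was recently obtained for certain estimation tasks [9]. For classical data, parity learning needs quadratic memory or exponentially many samples, even when the memory is quantum [10]. In that setting the classical memory must be bounded too. Bounds on size do not apply to a very large, noisy device.

On the other hand, noisy memories have been studied for specific noise models in learning [11], and in noisy-storage cryptography [12]. The cryptographic results that involve a capacity assume a strong converse, meaning that the probability or fidelity of successful transmission decays rapidly above it. A bound on the ordinary quantum capacity gives no such decay. For example, erasing a whole register with probability $1/2$ has zero capacity, yet it preserves any state half of the time.

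In this paper, we prove a lower bound that depends only on the coherent information of the storage channel, and we show that it is optimal up to a universal constant. To our knowledge, it is the first sample complexity lower bound that applies to every memory of zero quantum capacity, whatever its size. The paper has three parts:

1. Sections II and III recall the quantities we need and define sample complexity with noisy storage.
2. Section IV contains the results. Theorem 6 is the main lower bound, Corollaries 7 and 8 characterize the useful memories, and Theorem 9 treats noiseless memory.
3. Section V gives consequences for noise thresholds, superactivation, and shadow tomography.

## II. Background

All systems are finite-dimensional, $|E|$ is the dimension of $E$, and $\log$ has base two. Powers of a positive semi-definite operator are taken on its support. Identity factors are often omitted.

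### A. Quantum information-theoretic quantities

The fidelity is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$. We write $D(\rho\|\sigma)$ for the relative entropy and $H(E|B)$ for the conditional entropy.

**Definition 1 (Coherent information and quantum capacity).** For a channel $\mathcal N$ from $A'$ to $A$, let
$$I_c(\mathcal N):=\sup_{\nu_{EA'}}\,-H(E|A)_{(\mathrm{id}\otimes\mathcal N)(\nu)},\qquad Q(\mathcal N):=\sup_{N\ge1}\frac1N I_c(\mathcal N^{\otimes N}).\tag{1}$$
The first supremum is over all states. By concavity of the conditional entropy, it is unchanged if we restrict it to pure states.

We use the quantum capacity theorem [13] in the following form [14]. For every $R<Q(\mathcal N)$, there are codes that send $\lfloor RN\rfloor$ qubits through $\mathcal N^{\otimes N}$ with diamond-norm error exponentially small in $N$.

### B. Multiple quantum hypothesis testing

An ensemble $\mathcal S=\{\rho_x\}_x$ consists of $M$ states with the uniform prior. Its sample complexity $n^*(\mathcal S,\varepsilon)$ is the least $n$ for which some measurement of $\rho_x^{\otimes n}$ identifies $x$ with average error probability at most $\varepsilon$. By [1, Theorem 11],
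$$n^*(\mathcal S,\varepsilon)\le\left\lceil\max_{x\ne x'}\frac{2\ln\frac{M-1}{2\varepsilon}}{-\ln F(\rho_x,\rho_{x'})}\right\rceil.\tag{2}$$

## III. Statement of the problem

**Definition 2 (Tester with noisy storage).** Let $\mathcal N$ be a channel from $A'$ to $A$. A tester with storage $\mathcal N$ receives $n$ copies, one at a time. At each step, it applies an arbitrary channel to its memory and the new copy. At every step but the last, the output consists of the system $A'$ and a classical register of any finite size. The channel $\mathcal N$ then acts on $A'$, while the classical register is kept intact. At the last step, the output is a classical guess.

**Definition 3 (Sample complexity with noisy storage).** We denote by $n^*_{\mathcal N}(\mathcal S,\varepsilon)$ the least $n$ for which some tester with storage $\mathcal N$ has average error probability at most $\varepsilon$.

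The tester may decode and re-encode its memory perfectly at every step, using any amount of workspace and time. If $\mathcal N$ is an identity channel, this is the bounded-memory model of [7].

**Remark 1 (No quantum memory).** Let $g:=\min\{1,\min_{x\neq x'}[-\ln F(\rho_x,\rho_{x'})]\}$. Run a knockout tournament of $M-1$ Fuchs–Caves tests, each with error probability at most $1/(3M)$. By [1, Appendix G], this gives
$$n^*_{\mathcal N}(\mathcal S,1/3)=O(M\log M/g)$$
for every $\mathcal N$. The question is thus whether the dependence on $M$ is polynomial, as here, or logarithmic, as in (2).

**Remark 2 (Few-copy tasks cannot detect capacity).** Suppose that $\mathcal N$ erases a large register with probability $1/2$, so that $Q(\mathcal N)=0$. By restarting after each erasure, a tester performs any $k$-copy measurement using at most $k2^{k-1}$ copies on average. An exponential advantage obtained from a constant number of copies at a time therefore survives in this memory.

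## IV. Sample complexity results

### A. The ensembles

Let $\ell$ be a sufficiently large even integer, and let $1\le r\le2^{\ell/8}$ be an integer. Set $m:=\ell r/2$ and $d:=2^m$. Let $\mathbb F$ be the field with $2^\ell$ elements, with trace $\operatorname{tr}:\mathbb F\to\mathbb F_2$ and the convention $0^{-1}:=0$. Identify $\mathbb F^r$ linearly with $\mathbb F_2^{2m}$, and let $P_y$ be the Hermitian $m$-qubit Pauli string with label $y\in\mathbb F^r$.

**Definition 4.** A hypothesis is a triple $x=(a,b,c)\in\mathbb F^3$ with $b\ne0$. For $t\in\mathbb F^r$, set
$$y:=\big(b(a+t_1)^{-1},\dots,b(a+t_r)^{-1}\big),\qquad O_{x,t}:=\begin{cases}(-1)^{\operatorname{tr}(c(a+t_1)^{-1})}P_y,&y\ne0,\\0,&y=0.\end{cases}\tag{3}$$
For $p\in(0,1]$, the ensemble $\mathcal S_p$ consists of the states
$$\rho_x:=(1-p)\,|\bot\rangle\langle\bot|\ \oplus\ p\,\sigma_x,\qquad\sigma_x:=\frac1{d^2}\sum_{t\in\mathbb F^r}|t\rangle\langle t|\otimes\frac{I+O_{x,t}}d.\tag{4}$$

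A copy is thus either *blank* or *informative*. An informative copy carries a classical *type* $t$ and an $m$-qubit mixed stabilizer state. Each copy fits in $3m+1$ qubits. There are $M=2^{2\ell}(2^\ell-1)$ hypotheses, so $\log M\approx3\ell$. As $r$ varies, $M$ ranges from polynomial to exponential in $m$. The construction is a variant of the small-bias spaces of [15].

**Proposition 5.** For every fixed $\varepsilon\in(0,1/3]$, we have $n^*(\mathcal S_p,\varepsilon)=\Theta(\ell/p)$. This order is achieved with $O(m\ell)$ noiseless qubits of storage.

*Proof.* See Appendix B. ∎

### B. General storage channels

**Theorem 6 (Sample complexity with noisy storage).** Let $p\le1/\ell$, and let $\mathcal N$ be any channel with
$$I_c(\mathcal N)\le m\ell/700.\tag{5}$$
Then every tester with storage $\mathcal N$ that uses at most $2^{\ell/6000}$ copies identifies a state from $\mathcal S_p$ with probability at most $20\cdot2^{-\ell/6000}$. In particular,
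$$n^*(\mathcal S_{1/\ell},1/3)=\Theta(\log^2M),\qquad n^*_{\mathcal N}(\mathcal S_{1/\ell},1/3)=M^{\Theta(1)}.\tag{6}$$

*Proof.* See Appendix C. The upper bound on $n^*_{\mathcal N}$ follows from Remark 1 and the fidelity bound in Appendix B. ∎

How large $\ell$ must be does not depend on $\mathcal N$, $p$, or $r$. We have not tried to optimize the constants. For a memory made of independent cells, the bound is matched by quantum error correction.

**Corollary 7 (Number of noisy cells).** There is a universal constant $C$ such that the following hold for every channel $\mathcal N$.

1. If $NQ(\mathcal N)\le m\ell/700$, then $n^*_{\mathcal N^{\otimes N}}(\mathcal S_{1/\ell},1/3)=M^{\Theta(1)}$.
2. If $NQ(\mathcal N)\ge Cm\ell$ and $\ell$ is sufficiently large depending on $\mathcal N$, then $n^*_{\mathcal N^{\otimes N}}(\mathcal S_{1/\ell},1/3)=\Theta(\log^2M)$.

**Corollary 8 (Characterization of useful memories).** For a channel $\mathcal N$, the following are equivalent.

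1. $Q(\mathcal N)>0$.
2. Every ensemble satisfies $\min_Nn^*_{\mathcal N^{\otimes N}}(\mathcal S,1/3)\le n^*(\mathcal S,1/4)$.
3. Uniformly over ensembles of $M$ states, $\min_Nn^*_{\mathcal N^{\otimes N}}(\mathcal S,1/3)\le M^{o(1)}\,n^*(\mathcal S,1/4)$.

*Proof of both corollaries.* See Appendix D. ∎

### C. Noiseless storage

When the dimension of the memory is bounded, blank copies are not needed.

**Theorem 9 (Sample complexity with bounded storage).** The bound on the success probability in Theorem 6 holds for every $p\in(0,1]$ if the output of $\mathcal N$ has at most $m\ell/700$ qubits.

*Proof.* See Appendix C. ∎

For $p=1$, the sample complexity is $n^*=\Theta(\log M)$. A tester then needs either $\Omega(mn^*)$ qubits or $2^{\Omega(n^*)}$ copies, even with unlimited classical memory. Storing all $n^*$ copies is therefore optimal up to a constant factor.

### D. Ideas of the proof

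Replace each informative input by half of a maximally entangled state. The dependence of the memory on $x$ then expands into one term for each set $T$ of inputs. On average, a term matters only if the memory is still highly entangled with the reference systems in $T$. The proof has three steps.

1. Each round of storage destroys a constant fraction of the weight on which a large set of references is entangled with the memory. Repeating this weak converse gives the exponential decay that a strong converse would otherwise supply.
2. There are about $n^j$ sets of size $j$, too many for a union bound. Bernstein's inequality for polynomials shows that the total weight of the small sets is bounded independently of $n$.
3. The memory can then be approximated by a sum of terms of controlled total norm. The small bias of (3) keeps the error of each step small. At the last step the memory is classical, and only the term that is independent of $x$ remains.

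## V. Applications and further avenues of research

### A. Noise thresholds and superactivation

A qubit that is erased with probability $e$ has capacity $\max\{0,1-2e\}$ [19]. For fixed $e<1/2$, Corollary 7 shows that $\Theta(m\log M/(1-2e))$ such qubits are necessary and sufficient for sample-optimal testing of $\mathcal S_{1/\ell}$. For $e\ge1/2$, no number of them brings the sample complexity below a power of $M$.

Smith and Yard [20] found channels with $Q(\mathcal N_1)=Q(\mathcal N_2)=0$ and $Q(\mathcal N_1\otimes\mathcal N_2)>0$. Unlimited memory of either kind leaves the sample complexity at $M^{\Theta(1)}$. With $O(m\log M)$ cells of each kind, it drops to $\Theta(\log^2M)$.

**Implications and future directions:** A device that solves this task with few copies must have a memory of large coherent information. Our achievability statements assume ideal encoding and decoding, and it would be useful to determine the cost when these operations are noisy too.

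### B. Shadow tomography

Let $O_x:=0\oplus\sum_t|t\rangle\langle t|\otimes O_{x,t}$. The case analysis in Appendix B gives $\operatorname{Tr}[O_x\rho_x]\ge p(1-2^{-\ell})$, and $\operatorname{Tr}[O_{x'}\rho_x]\le3p\,2^{-\ell}$ for $x'\ne x$. Estimating all these expectation values within $p/3$ therefore identifies $x$. Hence shadow tomography of $M$ observables at accuracy $\Theta(1/\log M)$ requires $M^{\Omega(1)}$ copies under (5).

**Implications and future directions:** No general shadow tomography procedure with polylogarithmic sample complexity can run on a memory of zero quantum capacity. It would be interesting to identify the families of observables for which such a memory suffices.

## VI. Summary and future directions

We showed that quantum capacity determines whether a noisy memory supports sample-optimal multiple hypothesis testing. For explicit ensembles, it also determines the necessary number of memory cells up to a universal constant. The equivalence of product and collective measurements for two hypotheses thus fails strongly for many hypotheses.

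Several questions remain. We do not know whether Theorem 6 holds for constant $p$, or what the optimal exponents are. The repetition argument in Lemma 12 may also help to base noisy-storage cryptography on quantum capacity alone. Finally, we have not closed the $\ln M$ gap between the general bounds of [1] for unrestricted measurements.

## Appendix A: Properties of weighted norms and of a Rényi quantity

For $\sigma\ge0$ and Hermitian $X,Y$ supported on $\operatorname{supp}\sigma$, define
$$\langle X,Y\rangle_\sigma:=\operatorname{Tr}[X\sigma^{-1/2}Y\sigma^{-1/2}],\qquad\|X\|_\sigma:=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2.$$

**Lemma 10.** The following hold.

(i) If $Y\ge0$ on $EB$, then $Y\le\min\{|E|,|B|\}\,I_E\otimes\operatorname{Tr}_EY$.

(ii) $\|X\|_1\le\sqrt{\operatorname{Tr}\sigma}\,\|X\|_\sigma$, and $\|X\|_{\sigma'}\le\|X\|_\sigma$ whenever $\sigma'\ge\sigma$.

(iii) $\|\mathcal E(X)\|_{\mathcal E(\sigma)}\le\|X\|_\sigma$ for every channel $\mathcal E$.

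(iv) If $\pm X\le U$ and $\pm X'\le U'$, then $|\operatorname{Tr}[XX']|\le\operatorname{Tr}[UU']$.

*Proof.* (i) For rank-one $Y$ this follows from the Schmidt decomposition, and the inequality is linear in $Y$.

(ii) Use Hölder's inequality, and the bound $\|\sigma'^{-1/4}\sigma^{1/4}\|_\infty\le1$, which follows from $\sqrt\sigma\le\sqrt{\sigma'}$.

(iii) This is monotonicity of the metric associated with the square root [21].

(iv) Add $\operatorname{Tr}[(U+X)(U'\pm X')]\ge0$ and $\operatorname{Tr}[(U-X)(U'\mp X')]\ge0$. ∎

We call $\Pi$ a *$\kappa$-witness* on $E|B$ if
$$0\le\Pi\le I,\qquad\operatorname{Tr}_E\Pi\le\frac\kappa{|E|}I_B.$$
For $\nu\ge0$ on $EB$, not necessarily normalized, define
$$Z:=\nu_B^{-1/8}\nu\,\nu_B^{-1/8},\qquad\Gamma(E|B)_\nu:=|E|^{-1/3}\operatorname{Tr}Z^{4/3},\qquad G:=|E|^{-1/6}Z^{1/6}\nu_B^{-1/8}.\tag{A1}$$
The quantity $\Gamma$ is an exponential of the sandwiched conditional Rényi entropy of order $4/3$. It equals one for a maximally entangled state. Part (iii) below is the chain rule of [16], and part (iv) uses the interpolation method of [17]. We include their proofs.

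**Lemma 11.** With this notation, the following hold.

(i) $G^\dagger G\le I$ and $\operatorname{Tr}[G\nu G^\dagger]=\Gamma(E|B)_\nu$.

(ii) For each $s\in(0,1]$, there is an $s^{-2}$-witness $\Pi$ with $\Gamma(E|B)_\nu\le2s\operatorname{Tr}\nu+2\operatorname{Tr}[\nu\Pi]$.

(iii) If $\nu$ is extended to $E'EB$, then $\Gamma(E'|EB)_{G\nu G^\dagger}=\Gamma(E'E|B)_\nu$.

(iv) Let $\sigma:=|E|\,I\otimes\nu_B$ and $\eta>0$. Then $\nu=X+Y$ for Hermitian $X,Y$ supported on $\operatorname{supp}\sigma$ such that
$$\|X\|_1\le\Gamma(E|B)_\nu/\eta,\qquad\|Y\|_\sigma^2\le\eta^2\,\Gamma(E|B)_\nu.$$

*Proof.* Restrict $B$ to the support of $\nu_B$, and write $\Gamma$ for $\Gamma(E|B)_\nu$. Set
$$S:=\nu_B^{3/4},\qquad L:=G^\dagger G=|E|^{-1/3}\nu_B^{-1/8}Z^{1/3}\nu_B^{-1/8}.$$

(i) Lemma 10(i) gives $Z\le|E|S$. The cube root is operator monotone, so $L\le I$. The identity $\operatorname{Tr}[\nu L]=\Gamma$ is immediate.

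(ii) Let $\mathcal D$ be the Fréchet derivative of the cube root at $I_E\otimes S$. By operator monotonicity, $\mathcal D$ is a positive map. It acts only on $B$, as a Schur multiplier in an eigenbasis of $S$, and $\mathcal D(S)=S^{1/3}/3$. By operator concavity, the cube root lies below its tangent at $\lambda S$:
$$Z^{1/3}\le\tfrac23\lambda^{1/3}S^{1/3}+\lambda^{-2/3}\mathcal D(Z).$$
Taking $\lambda=s^3|E|$ gives $L\le sI+V$, where
$$V:=\frac1{s^2|E|}\,\nu_B^{-1/8}\mathcal D(Z)\nu_B^{-1/8}\ge0.$$
Since $\operatorname{Tr}_EZ=S$, we have $\operatorname{Tr}_EV=I/(3s^2|E|)$. The function $f(u)=u/(1+u)$ is operator monotone. Using $L\le I$, we obtain
$$L\le2f(L)\le2f(sI+V)\le2sI+2f(V).$$
Take $\Pi:=f(V)$, which satisfies $\Pi\le V$ and $\Pi\le I$.

(iii) Let $Z':=\nu_B^{-1/8}\nu_{E'EB}\nu_B^{-1/8}$, so that $\operatorname{Tr}_{E'}Z'=Z$. Then
$$\nu':=G\nu G^\dagger=|E|^{-1/3}Z^{1/6}Z'Z^{1/6},\qquad\nu'_{EB}=|E|^{-1/3}Z^{4/3}.$$
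Hence $(\nu'_{EB})^{-1/8}\nu'(\nu'_{EB})^{-1/8}=|E|^{-1/4}Z'$. Substituting this in (A1) proves the claim.

(iv) Let $\hat Z:=\sigma^{-1/8}\nu\sigma^{-1/8}$, so that $\operatorname{Tr}\hat Z^{4/3}=\Gamma$. The function
$$\Psi(z):=\eta^{2z-1}\sigma^{z/4}\hat Z^{(4-2z)/3}\sigma^{z/4}$$
is bounded and analytic on the strip $0\le\operatorname{Re}z\le1$, and $\Psi(1/2)=\nu$. On $\operatorname{Re}z=0$, we have $\|\Psi\|_1=\Gamma/\eta$. On $\operatorname{Re}z=1$, we have $\|\sigma^{-1/4}\Psi\sigma^{-1/4}\|_2^2=\eta^2\Gamma$. The Poisson formula writes $\Psi(1/2)$ as the integral of $\Psi$ against a probability measure on these two lines. Let $X$ and $Y$ be the Hermitian parts of the two contributions. ∎

## Appendix B: Proof of Proposition 5

Let $x=(a,b,c)$ and $x'=(a',b',c')$ be distinct. We consider two cases.

Suppose that $(a,b)\ne(a',b')$. The equation $b(a'+t_1)=b'(a+t_1)$ has at most one solution. If $t_1$ differs from this solution and from $a$ and $a'$, then the two Pauli labels are distinct and nonzero. Measuring $O_{x,t}$ then gives $+1$ with probability $1$ under $x$ and with probability $1/2$ under $x'$.

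Suppose instead that $(a,b)=(a',b')$ and $c\ne c'$. For half of the values of $t_1$, we have $O_{x,t}=-O_{x',t}\ne0$. For the other values, the two operators are equal.

In both cases, $\frac12\|\sigma_x-\sigma_{x'}\|_1\ge1/3$. The Fuchs–van de Graaf inequality gives $F(\sigma_x,\sigma_{x'})\le8/9$, and hence $\sqrt{F(\rho_x,\rho_{x'})}\le1-p/20$.

By (2), some $k=O(\ell)$ informative copies suffice for error probability $\varepsilon/3$. By Markov's inequality, they arrive within $\lceil3k/(\varepsilon p)\rceil$ steps, except with probability $\varepsilon/3$. Their types are classical, so storing them takes $km$ qubits. This tester has error probability at most $2\varepsilon/3$.

For the converse, let $\bar\rho:=(1-p)|\bot\rangle\langle\bot|\oplus pI/d^3$. Then $D(\rho_x\|\bar\rho)\le p$. The inequalities of Holevo and Fano give $np\ge(1-\varepsilon)\log M-1$. ∎

## Appendix C: Proof of Theorems 6 and 9

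### 1. Setup

Set
$$q:=\frac{m\ell}{700},\quad n:=\lfloor2^{\ell/6000}\rfloor,\quad J:=2\Big\lfloor\frac\ell{80}\Big\rfloor,\quad K:=32J,\quad w:=\Big\lfloor\frac{J\ell}{12}\Big\rfloor,\quad\delta:=\frac{2nr}{2^\ell}.$$
For sufficiently large $\ell$, these parameters satisfy
$$d\ge n^{100},\qquad q+1\le\frac{Jm}{16},\qquad(3/4)^w\le n^{-6K},\qquad\sqrt\delta\,2^{14J}\le n^{-4}.\tag{C1}$$
We may assume that the tester receives exactly $n$ copies, because it can store its guess classically and ignore the remaining ones.

The distribution of the blank positions and of the types does not depend on $x$. We call a realization *good* if:

- all field elements occurring in the types are distinct;
- in the case of Theorem 6, every interval of at most $w$ steps contains at most $J/2$ informative steps.

The first condition fails with probability at most $(nr)^22^{-\ell}\le1/n$. Since $p\le1/\ell$, the second fails with probability at most
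$$n\binom w{J/2}p^{J/2}\le n(\mathrm e/6)^{J/2}\le1/n.$$
From now on, fix a good realization.

Let $\mathcal I_i$ be the set of informative steps up to step $i$. Let $B_i$ be the entire memory after step $i$, including its classical register. Thus $B_0$ is trivial and $B_n$ is classical. Step $i$, including the storage, is a channel $\mathcal E_i$ from $B_{i-1}C_i$ to $B_i$ that does not depend on $x$. The input $C_i$ is trivial at a blank step. At an informative step with type $t^{(i)}$, it is in the state $(I+O_{x,t^{(i)}})/d$.

Every output of $\mathrm{id}_E\otimes\mathcal E_i$ satisfies
$$-H(E|B_i)\le q.\tag{C2}$$
For $i<n$, this follows by conditioning on the classical register and applying (5). For $i=n$, it holds because $B_n$ is classical.

Now feed each informative step $j$ with half of a maximally entangled state $\Phi_{R_jC_j}$. For $T\subseteq\mathcal I_i$, let $\xi^{(i)}_T$ be the resulting state of $R_TB_i$, where $R_T:=\bigotimes_{j\in T}R_j$. Write $\omega_i:=\xi^{(i)}_\emptyset$. For Hermitian $V$ supported on $R_T\otimes\operatorname{supp}\omega_i$, define
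$$\|V\|_{(i)}:=\|V\|_{d^{|T|}I\otimes\omega_i},\qquad V[x]:=\operatorname{Tr}_{R_T}\Big[V\bigotimes_{j\in T}O_{x,t^{(j)}}^{\top}\Big].\tag{C3}$$
Note that $\|V[x]\|_1\le\|V\|_1$.

### 2. Large sets of inputs are not retained

**Lemma 12.** Let $W\subseteq\mathcal I_i$ with $|W|\ge J$. Every $\kappa$-witness $\Pi$ on $R_W|B_i$ satisfies
$$\operatorname{Tr}[\xi_W^{(i)}\Pi]\le4\kappa\,d^{-|W|/4}+n^{-6K}.$$

*Proof.* In the case of Theorem 9, apply Lemma 10(i) for each value of the classical register. This gives $\xi_W^{(i)}\le2^qI\otimes\omega_i$. The left-hand side is then at most $\kappa2^qd^{-|W|}$, which suffices by (C1).

In the case of Theorem 6, we start with the usual weak converse argument. Let $\nu$ be a state on $EB$ with $-H(E|B)\le q$ and $q+1\le\frac18\log|E|$. Let $\Delta$ be the positive part of $\nu-|E|^{1/2}I\otimes\nu_B$, and let $P$ be its support projection. Then
$$\operatorname{Tr}\Delta\le\operatorname{Tr}[\nu P],\qquad\operatorname{Tr}\big[P\,(I/|E|\otimes\nu_B)\big]\le|E|^{-3/2}.$$
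Data processing under the measurement $\{P,I-P\}$ gives
$$\log|E|+q\ge D\big(\nu\,\big\|\,I/|E|\otimes\nu_B\big)\ge\tfrac32\operatorname{Tr}[\nu P]\log|E|-1.$$
Therefore
$$\nu\le|E|^{1/2}I\otimes\nu_B+\Delta,\qquad\Delta\ge0,\qquad\operatorname{Tr}\Delta\le\tfrac34\operatorname{Tr}\nu.\tag{C4}$$
By homogeneity, (C4) also holds for non-negative multiples of such states.

We now iterate (C4) over the last $w$ steps. These steps contain at most $J/2$ elements of $W$, so $i>w$. For $i-w\le j\le i$, let $W_j:=W\cap\mathcal I_j$ and $D_j:=d^{|W_j|}$. Then $D_j\ge d^{|W|/2}$, and (C1) gives $q+1\le\frac18\log D_j$. We construct $S_j,\Delta_j\ge0$ such that
$$\xi^{(j)}_{W_j}\le D_j\,I\otimes S_j+\Delta_j.\tag{C5}$$
At $j=i-w$, take $S_j=0$ and $\Delta_j=\xi_{W_j}^{(j)}$.

To pass from $j-1$ to $j$, tensor both sides of (C5) with the next input. This input is $\Phi_{R_jC_j}$ if $j\in W$, and the maximally mixed state of $C_j$ otherwise. Then apply $\mathcal E_j$. Since $\Phi\le d\,I\otimes I/d$, the first term becomes at most $D_jI\otimes S'$, where $\operatorname{Tr}S'=\operatorname{Tr}S_{j-1}$. By (C2), the second term becomes an operator $\nu$ to which (C4) applies. Take $\Delta_j$ from (C4), and set $S_j:=S'+D_j^{-1/2}\nu_{B_j}$.

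After $w$ steps,
$$\operatorname{Tr}\Delta_i\le(3/4)^w\le n^{-6K},\qquad\operatorname{Tr}S_i\le d^{-|W|/4}\sum_{k\ge0}(3/4)^k=4d^{-|W|/4}.$$
Finally, (C5) gives $\operatorname{Tr}[\xi_W^{(i)}\Pi]\le\kappa\operatorname{Tr}S_i+\operatorname{Tr}\Delta_i$. ∎

### 3. Small sets have bounded total weight

Fix $i$, and write $\Gamma(T):=\Gamma(R_T|B_i)_{\xi_T^{(i)}}$ for $T\subseteq\mathcal I_i$. The next proof is in the spirit of the polynomial method [18].

**Lemma 13.** We have
$$\sum_{|T|\le J}\Gamma(T)\le2^{9J},\qquad\sum_{|T|=J}\Gamma(T)\le12\,n^{-5J}.$$

*Proof.* For $|T|=J$, apply Lemma 11(ii) with $s=d^{-J/16}$, followed by Lemma 12. This gives
$$\Gamma(T)\le2d^{-J/16}+8d^{-J/8}+2n^{-6K}\le12n^{-6J}.$$
There are at most $n^J$ such sets, which proves the second claim.

For the first claim, fix $T$ with $|T|<J$. Let $G$ be the operator in (A1) for $\xi_T^{(i)}$. Let $|\xi\rangle$ purify $\xi^{(i)}_{\mathcal I_i}$, and set $|\varphi\rangle:=G|\xi\rangle$. By Lemma 11(i), $\|\varphi\|^2=\Gamma(T)\le1$.

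For each $j\in\mathcal I_i\setminus T$, apply Lemma 11(iii) and then Lemma 11(ii) with $s=d^{-1/32}$. We obtain a $d^{1/16}$-witness $\Pi_j$ on $R_j|R_TB_i$ with
$$\Gamma(T\cup\{j\})\le2d^{-1/32}\,\Gamma(T)+2\langle\varphi|\Pi_j|\varphi\rangle.\tag{C6}$$
These witnesses need not commute. For a set $U=\{u_1<\dots<u_k\}$ of such indices, write $\Pi_U:=\Pi_{u_k}\cdots\Pi_{u_1}$.

We first show that long products nearly annihilate $\varphi$. Let $|U|=K$. Among the factors of $\Pi_U$, only $\Pi_u$ acts on $R_u$. Tracing out $R_{u_K},\dots,R_{u_1}$ in this order, and using $\Pi_u^2\le\Pi_u$, gives
$$\operatorname{Tr}_{R_U}[\Pi_U^\dagger\Pi_U]\le d^{-15K/16}I.$$
The operator $G$ is a contraction that does not act on $R_U$. Hence $G^\dagger\Pi_U^\dagger\Pi_UG$ is a $\kappa$-witness on $R_{T\cup U}|B_i$ with $\kappa=d^{2|T|+K/16}\le d^{K/8}$. By Lemma 12,
$$\|\Pi_U\varphi\|^2\le4d^{-K/8}+n^{-6K}\le9n^{-6K}.\tag{C7}$$

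Now consider the polynomial
$$f(z):=\Big\langle\varphi\Big|\prod_{j\in\mathcal I_i\setminus T}\big(I+(z-1)\Pi_j\big)\Big|\varphi\Big\rangle,$$
with smaller indices placed further to the right. For $|z|=1$, each factor is a contraction, so $|f(z)|\le\Gamma(T)$. Let
$$f_0(z):=\sum_{|U|<K}(z-1)^{|U|}\langle\varphi|\Pi_U|\varphi\rangle.$$
Group the remaining terms of $f$ according to the set $U$ of their $K$ smallest indices. Each group equals $(z-1)^K\langle\varphi|\Lambda_U\Pi_U|\varphi\rangle$, where $\Lambda_U$ is the product of the factors with index larger than $\max U$. Since $\Lambda_U$ is a contraction, (C7) gives
$$|f(z)-f_0(z)|\le(2n)^K\cdot3n^{-3K}\le n^{-K}\qquad(|z|=1).$$

Bernstein's inequality states that a polynomial $h$ of degree at most $k$ satisfies $\max_{|z|=1}|h'|\le k\max_{|z|=1}|h|$. Applying it to $f_0$ yields
$$\sum_j\langle\varphi|\Pi_j|\varphi\rangle=f_0'(1)\le(K-1)\big(\Gamma(T)+n^{-K}\big).$$
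Together with (C6) and $nd^{-1/32}\le1$, this gives
$$\sum_{j\in\mathcal I_i\setminus T}\Gamma(T\cup\{j\})\le2K\big(\Gamma(T)+n^{-K}\big).$$

Let $g_k:=\sum_{|T|=k}\Gamma(T)$. Summing over $T$ gives $(k+1)g_{k+1}\le2K(g_k+1)$ for $k<J$. We have $g_0=1$, and $(4K)^k/k!\ge1$ for $k\le J$. By induction, $g_k\le(4K)^k/k!$. Hence
$$\sum_{k\le J}g_k\le(4K/J)^J\sum_{k\le J}\frac{J^k}{k!}\le(128\,\mathrm e)^J\le2^{9J}.\qquad∎$$

### 4. Averaging over the hypotheses

**Lemma 14.** For $T\subseteq\mathcal I_i$, let $V_T$ be Hermitian and supported on $R_T\otimes\operatorname{supp}\omega_i$. Suppose that $\sum_T\|V_T\|_1\le\mu$ and $\sum_T\|V_T\|_{(i)}^2\le\theta^2$. Then
$$\mathbb E_x\Big\|\sum_TV_T[x]\Big\|_1\le2\theta+2\sqrt\delta\,\mu.$$

*Proof.* Let $e_1,\dots,e_k$, with $k\le nr$, be the distinct field elements occurring in the types. For every nonzero $v\in\mathbb F^k$,
$$\Pr_a\Big[\sum_jv_j(a+e_j)^{-1}=0\Big]\le\delta.\tag{C8}$$
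Indeed, away from the $k$ points $e_j$, the sum is a nonzero rational function whose numerator has degree less than $k$.

Define
$$U_T:=\operatorname{Tr}_{R_T}|V_T|,\qquad U:=\sum_TU_T,\qquad\omega:=\omega_i+U/\mu.$$
Then $\operatorname{Tr}\omega\le2$ and $\pm V_T[x]\le U_T$. Since $U\le\mu\omega$,
$$\sum_{T,T'}\langle U_T,U_{T'}\rangle_\omega=\|U\|_\omega^2\le\mu\operatorname{Tr}U\le\mu^2.\tag{C9}$$
Every term on the left is non-negative. We now expand $\mathbb E_x\|\sum_TV_T[x]\|_\omega^2$.

*Terms with $T\ne T'$.* The inner product $\langle V_T[x],V_{T'}[x]\rangle_\omega$ depends on $c$ only through the product of the signs in (3) over $T\triangle T'$. Its average over $c$ vanishes unless $\sum_{j\in T\triangle T'}(a+t_1^{(j)})^{-1}=0$. By (C8) and Lemma 10(iv),
$$\mathbb E_x\langle V_T[x],V_{T'}[x]\rangle_\omega\le\delta\,\langle U_T,U_{T'}\rangle_\omega.\tag{C10}$$

*Terms with $T=T'$.* Set $\hat V:=\omega^{-1/4}V_T\,\omega^{-1/4}$ and $\hat U:=\omega^{-1/4}|V_T|\,\omega^{-1/4}$. For a Pauli label $y\in(\mathbb F^r)^T$ on $R_T$, let
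$$h(y):=\big\|\operatorname{Tr}_{R_T}[\hat VP_y]\big\|_2^2.$$
Write $P_uP_yP_u=(-1)^{[u,y]}P_y$. Expanding $\hat V$ in the Pauli basis of $R_T$ gives the Fourier coefficients
$$\hat h(u):=\mathbb E_y\,(-1)^{[u,y]}h(y)=d^{-|T|}\operatorname{Tr}[P_u\hat VP_u\hat V].$$
By Lemma 10(ii), $\hat h(0)\le\|V_T\|_{(i)}^2$. By Lemma 10(iv) and the Pauli twirl,
$$\sum_u|\hat h(u)|\le d^{-|T|}\sum_u\operatorname{Tr}[P_u\hat UP_u\hat U]=\|U_T\|_\omega^2.$$

Let $y(a,b)$ collect the labels (3) of the steps in $T$. Since $P_y^\top=\pm P_y$, we have $\|V_T[x]\|_\omega^2\le h(y(a,b))$. A nontrivial character evaluated at $y(a,b)$ has the form $(-1)^{\operatorname{tr}(b\sum_jv_j(a+e_j)^{-1})}$ with $v\ne0$. By (C8), its average over $a,b\in\mathbb F$ lies in $[0,\delta]$. Restricting to $b\ne0$ at most doubles the average of the non-negative function $h$. Hence
$$\mathbb E_x\|V_T[x]\|_\omega^2\le2\|V_T\|_{(i)}^2+2\delta\|U_T\|_\omega^2.\tag{C11}$$

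Combining (C9)–(C11) gives $\mathbb E_x\|\sum_TV_T[x]\|_\omega^2\le2\theta^2+2\delta\mu^2$. Lemma 10(ii) and Jensen's inequality complete the proof. ∎

### 5. Following the memory through the protocol

As in [7], we accumulate errors in trace norm one step at a time. Here the approximating operator depends on $x$. Set
$$\theta:=n^{-2},\qquad\eta:=n^{-2}2^{-9J/2},\qquad\mu:=n^22^{14J}.$$
For $T\subseteq\mathcal I_i$ with $|T|\le J$, we choose a decomposition $\xi_T^{(i)}=X_T^{(i)}+Y_T^{(i)}$ as follows:

- for $T=\emptyset$, take $X^{(i)}_T=\omega_i$;
- for $T\ne\emptyset$ and $i<n$, use Lemma 11(iv);
- for $T\ne\emptyset$ and $i=n$, take $X_T^{(n)}=0$.

For every $i$, these choices satisfy
$$\sum_T\|X_T^{(i)}\|_1\le\mu,\qquad\sum_T\|Y_T^{(i)}\|_{(i)}^2\le\theta^2,\qquad\sum_{|T|=J}\|X_T^{(i)}\|_1\le n^{-2}.\tag{C12}$$
For $i<n$, this follows from Lemma 13. For $i=n$, the memory is classical, so $\|\xi_T^{(n)}\|_{(n)}^2\le d^{-|T|}$. The middle sum is then at most $(1+1/d)^n-1\le\theta^2$.

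Let $\omega_i^x$ be the actual state of $B_i$ under hypothesis $x$. Let $\mathcal E_i^x$ be the channel that appends the $i$th input under $x$ and applies $\mathcal E_i$, so that $\omega_i^x=\mathcal E_i^x(\omega_{i-1}^x)$. We approximate $\omega_i^x$ by
$$\gamma_i^x:=\sum_{T\subseteq\mathcal I_i,\ |T|<J}X_T^{(i)}[x].$$
Note that $\gamma_0^x=\omega_0^x$, and that $\gamma_n^x=\omega_n$ does not depend on $x$.

For $T\subseteq\mathcal I_{i-1}$ with $|T|<J$, define
$$\widetilde X_T:=\mathcal E_i\big(X_T^{(i-1)}\otimes I/|C_i|\big),\qquad\widetilde X_{T\cup\{i\}}:=\mathcal E_i\big(X_T^{(i-1)}\otimes\Phi_{R_iC_i}\big).$$
The second operator is defined only if step $i$ is informative. Let $\mathcal T$ be the family of index sets obtained in this way. It contains every subset of $\mathcal I_i$ of size less than $J$, and its other members have size $J$. Define $\widetilde Y_T$ in the same manner. Then $\widetilde X_T+\widetilde Y_T=\xi_T^{(i)}$ for $T\in\mathcal T$.

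Since $\operatorname{Tr}_R[\Phi_{RC}\,O_R^\top]=O/d$, we have $\mathcal E_i^x(\gamma_{i-1}^x)=\sum_{T\in\mathcal T}\widetilde X_T[x]$. Set
$$V_T:=\widetilde X_T-X_T^{(i)}=Y_T^{(i)}-\widetilde Y_T.\tag{C13}$$
Then
$$\mathcal E_i^x(\gamma_{i-1}^x)-\gamma_i^x=\sum_{T\in\mathcal T}V_T[x]+\sum_{T\in\mathcal T,\ |T|=J}X_T^{(i)}[x].\tag{C14}$$

The two expressions in (C13) control the two norms in Lemma 14. The first expression and contractivity of the trace norm give $\sum_T\|V_T\|_1\le3\mu$.

For the second expression, apply Lemma 10(iii), using $\|\Phi\|_{dI\otimes I/d}=1$ and $\|I/d\|_{I/d}=1$. This shows that $\|\widetilde Y_T\|_{(i)}$ and $\|\widetilde Y_{T\cup\{i\}}\|_{(i)}$ are both at most $\|Y_T^{(i-1)}\|_{(i-1)}$. Hence
$$\Big(\sum_T\|V_T\|_{(i)}^2\Big)^{1/2}\le(1+\sqrt2)\,\theta\le3\theta.$$

Applying Lemma 14 and (C12) to (C14), and then using (C1), we find
$$\mathbb E_x\big\|\mathcal E_i^x(\gamma_{i-1}^x)-\gamma_i^x\big\|_1\le6\theta+6\sqrt\delta\,\mu+n^{-2}\le13n^{-2}.$$
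Each $\mathcal E_i^x$ contracts the trace norm, so these errors add up to
$$\mathbb E_x\|\omega_n^x-\omega_n\|_1\le13/n.$$

A guess drawn from $\omega_n$ is correct with probability at most $1/M$. Including the realizations that are not good, the success probability of the tester is at most
$$\frac1M+\frac{13}{2n}+\frac2n\le\frac{10}n\le20\cdot2^{-\ell/6000}.$$
This proves Theorems 6 and 9. ∎

## Appendix D: Proof of Corollaries 7 and 8

By (1), $I_c(\mathcal N^{\otimes N})\le NQ(\mathcal N)$. Part 1 of Corollary 7 thus follows from Theorem 6.

For part 2, take the tester of Appendix B with $p=1/\ell$ and $\varepsilon=1/3$. It runs for $O(\ell^2)$ steps, stores $km=O(m\ell)$ qubits, and has error probability at most $2/9$. Choose $C$ so that $km\le NQ(\mathcal N)/2$. Before each round of storage, encode the memory with a code of rate $Q(\mathcal N)/2$, and decode it afterwards. For fixed $\mathcal N$, we have $N=\Omega(\ell^2)$, so the total coding error is $O(\ell^2)\,2^{-\Omega(\ell^2)}$. This is below $1/9$ for large $\ell$. Proposition 5 supplies the matching lower bound.

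For Corollary 8, suppose first that $Q(\mathcal N)>0$. With enough cells, a tester can store all $n^*(\mathcal S,1/4)$ copies with total coding error at most $1/12$ and then apply the optimal measurement. Thus statement 1 implies statement 2, which implies statement 3.

Conversely, suppose that $Q(\mathcal N)=0$. Theorem 6 then applies to $\mathcal N^{\otimes N}$ for every $N$. For $\mathcal S_{1/\ell}$, the ratio of the two sample complexities in statement 3 is $\Omega(2^{\ell/6000}/\ell^2)=M^{\Omega(1)}$, so statement 3 fails. ∎
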